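\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand\R{\mathbb{R}}
\newcommand\calL{\mathcal{L}}
\newcommand\lh{\mathsf{lh}}
\newcommand\ReLU{\operatorname{ReLU}}
\newcommand\wP{\mathrm{wP}}
\newcommand\sP{\mathrm{sP}}
\newcommand\bR{\bm{R}}
\newcommand\T[1]{(T$#1$)}

\title[A short proof of the axiomatic Positivstellens\"atze]{A Short Proof of the Axiomatic Positivstellens\"atze for Function Algebras over Ordered Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
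\subjclass[2020]{14P10, 03C64, 90C26}
\keywords{Positivstellensatz, certificates of positivity, function algebras, ordered fields}

\begin{document}

\begin{abstract}
Kim, Gehret, Ma and Mare\v{c}ek proved a strict and a weak Positivstellensatz for algebras of functions with values in an ordered field, assuming closure under certain auxiliary operations. Their witnesses are given by fixed terms that depend only on the number of constraints. We deduce both theorems from a single identity, which is verified in one line. The argument needs only part of their hypotheses: two of the five auxiliary functions, and all three axioms on quotients with vanishing denominators, can be dropped. It also lowers the expanded length of the strict certificate from cubic to quadratic in the number of constraints.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

An identity $g=s_0+s_1f_1+\cdots+s_kf_k$ with positive functions $s_i$ makes it evident that $g$ is positive on $F=\{f_1\geq0,\ldots,f_k\geq0\}$. A Positivstellensatz asserts that positivity on $F$ can always be explained by an identity of this or a similar kind. For differentiable functions, Fischer \cite{Fischer} found explicit formulas for the multipliers. Kim, Gehret, Ma and Mare\v{c}ek \cite{KGMM} recently turned his construction into two axiomatic theorems, a strict one for $g>0$ on $F$ and a weak one for $g\geq0$ on $F$. These apply to continuous, differentiable and definable functions alike, and the field of scalars need not have square roots.

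The proof in \cite{KGMM} runs through eleven lemmas. Its length has two sources.
\begin{enumerate}
\item[(i)] The constraints are merged into one function $h$. In the strict case this calls for a separate correction to each constraint, built from two auxiliary functions that serve no other purpose.
\item[(ii)] A multiplier for $h$ is glued from three local choices on sign regions of the $(g,h)$-plane. These choices have poles, and three closure axioms are imposed to keep the result in the algebra. The gluing is done once for each theorem.
\end{enumerate}
Both steps can be omitted if $g$ is put on the same footing as $-f_1,\ldots,-f_k$.

\subsection{Contributions and organization}
We prove Theorems~4.1 and~4.2 of \cite{KGMM} in full, under a subset of their hypotheses. Write $(y_0,\ldots,y_k)=(g,-f_1,\ldots,-f_k)$, and let $\xi$ be a function that is positive on positive arguments and zero elsewhere. With $P=\sum_j y_j\xi(y_j)$ and $S=\sum_jy_j$, we have
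\begin{equation}\label{eq:intro}
\sum_{j=0}^k\bigl(P+(1+S^2)\,\xi(y_j)\bigr)\,y_j\ =\ (1+S+S^2)\,P .
\end{equation}
The coefficients on the left, and the right-hand side, are positive wherever some $y_j$ is. The strict theorem follows on dividing \eqref{eq:intro} by the coefficient of $g$, and the weak theorem on multiplying it by a suitable factor.

Section~\ref{sec:background} describes earlier work and the ideas taken from it. Section~\ref{sec:setup} lists the axioms, and Section~\ref{sec:main} gives the theorems and their witnesses. Section~\ref{sec:examples} illustrates the weaker hypotheses, and Section~\ref{sec:length} counts the symbols in the certificates. The proofs of the theorems, in Section~\ref{sec:proofs}, rely only on Sections~\ref{sec:setup} and~\ref{sec:main} and quote no outside result. The examples are checked in Section~\ref{sec:verification}.

\section{Background}\label{sec:background}

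For real polynomials, Krivine \cite{Krivine} and Stengle \cite{Stengle} characterised nonnegativity on $F$ by identities with a denominator. Schm\"udgen \cite{Schmudgen} removed the denominator for $g$ strictly positive on a compact $F$, and Putinar \cite{Putinar} removed the products of constraints as well, under an Archimedean hypothesis.

Larger rings of functions allow simpler certificates. Continuous functions were considered by Gamboa \cite{Gamboa}. Acquistapace, Andradas and Broglia treated global analytic functions \cite{AAB00} and definable $C^r$-functions in o-minimal structures \cite{AAB02}. Dinh and Pham \cite{DinhPham} used partitions of unity to obtain certificates of nonnegativity without denominators, under second-order conditions at the zeros of $g$.

The work closest to this note is Fischer's construction \cite{Fischer}, in the form given to it in \cite{KGMM}. The axiomatic framework and the statements are those of \cite{KGMM}, and we keep two of Fischer's devices. The first is to weight $f_i$ by $\xi(-f_i)$ plus a small positive correction \cite[Lemmas~2.1--2.2]{Fischer}; corrections of this kind already occur in \cite{AAB00}. The second is to multiply the root of a nonnegative function $b$ by $\xi(b)$, so that it stays in the algebra; see \cite[Lemma~2.3]{Fischer} and \cite[Lemma~8.8]{KGMM}. What we add is the symmetric treatment of $g$ and the constraints, with one common correction, which leads to \eqref{eq:intro}.

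\section{The axiomatic setting}\label{sec:setup}

We keep the notation of \cite[Section~3]{KGMM}. Throughout, $X$ is any set and $R$ is an ordered field, with $0^{-1}:=0$. Operations on $R$, and hence terms, act pointwise on $R^X$. We abbreviate $\{x\in X:f(x)\geq0\}$ to $\{f\geq0\}$, and likewise for other conditions.

\subsection{The auxiliary functions and the scalar theory}
The language $\calL_{\wP}$ consists of $\leq,0,1,-,+,\cdot,(\cdot)^{-1}$ and three unary function symbols $\sigma,\rho,\xi$. A model $\bR$ of the theory $T_{\wP}$ is an ordered field $R$ with functions $\sigma,\rho,\xi:R\to R$ such that, for $a,b\in R$,
\begin{itemize}
\item[\T{\xi}] $\xi(a)>0$ for $a>0$, and $\xi(a)=0$ for $a\leq0$;
\item[\T{\sigma1}] $\sigma(a)\geq0$;
\item[\T{\sigma2}] $\sigma(ab)=\sigma(a)\sigma(b)$ for $a,b\geq0$;
\item[\T{\rho}] $\rho(a)\geq0$ for $a\geq0$;
\item[\T{\sigma\rho}] $\sigma(\rho(a))=a$ for $a\geq0$.
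\end{itemize}
Here \T{\xi} combines \T{\xi1} and \T{\xi2} of \cite{KGMM}. A model to keep in mind is $\R$ with $\sigma(a)=a^2$, $\rho(a)=\sqrt{|a|}$ and $\xi(a)=\ReLU(a):=\max(a,0)$.

\subsection{The closure axioms}
The following conditions on a set $A\subseteq R^X$ will be used.
\begin{itemize}
\item[(A0)] $A$ is a subring of $R^X$ containing $1$.
\item[(A1)] $f^{-1}\in A$ for every $f\in A$ that is positive on $X$.
\item[(A2)] $\xi(f)\in A$ for every $f\in A$.
\item[(A3s$^-$)] $\rho(f)\in A$ for every $f\in A$ that is positive on $X$.
\item[(A3w$^-$)] $\rho(f)\xi(f)\in A$ for every $f\in A$ that is nonnegative on $X$.
\end{itemize}

\begin{remark}[The original hypotheses]\label{rem:original}
The axioms (A3s) and (A3w) of \cite{KGMM} are (A3s$^-$) and (A3w$^-$) with the additional conclusion $\sigma(f)\in A$. The strict theorem is stated there for a theory $T_{\sP}\supseteq T_{\wP}$ in the language $\calL_{\sP}=\calL_{\wP}\cup\{\delta,\nu\}$. Its hypothesis (AsP) consists of (A0), (A1), (A2), (A3s), closure axioms for $\delta$ and $\nu$, and a quotient axiom (A4s). The weak theorem is stated for $T_{\wP}$. Its hypothesis (AwP) consists of (A0), (A2), (A3w) and two quotient axioms (A4w) and (A5w). Every $\calL_{\wP}$-term is an $\calL_{\sP}$-term, so the theorems below contain \cite[Theorems~4.1 and~4.2]{KGMM}.
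\end{remark}

\section{Main results}\label{sec:main}

Given $f_1,\ldots,f_k\in R^X$, we put $F:=\bigcap_{i=1}^k\{f_i\geq0\}$, so that $F=X$ when $k=0$.

\begin{theorem}[Strict Positivstellensatz; cf.\ {\cite[Theorem~4.1]{KGMM}}]\label{thm:strict}
Every $k\geq0$ admits $\calL_{\wP}$-terms $\tilde t_0,\ldots,\tilde t_k$ in $z_0,\ldots,z_k$ for which the following holds. Suppose that $\bR\models T_{\wP}$, that $A\subseteq R^X$ satisfies \textup{(A0)}, \textup{(A1)}, \textup{(A2)} and \textup{(A3s$^-$)}, and that $g,f_1,\ldots,f_k\in A$ with $g>0$ on $F$. Then the functions $t_i:=\tilde t_i(g,f_1,\ldots,f_k)$ belong to $A$, are positive on $X$, and satisfy
\[
g\ =\ \sigma(t_0)+\textstyle\sum_{i=1}^k\sigma(t_i)f_i .
\]
\end{theorem}

\begin{theorem}[Weak Positivstellensatz; cf.\ {\cite[Theorem~4.2]{KGMM}}]\label{thm:weak}
Every $k\geq0$ admits $\calL_{\wP}$-terms $\tilde p,\tilde t_0,\ldots,\tilde t_k$ in $z_0,\ldots,z_k$ for which the following holds. Suppose that $\bR\models T_{\wP}$, that $A\subseteq R^X$ satisfies \textup{(A0)}, \textup{(A2)} and \textup{(A3w$^-$)}, and that $g,f_1,\ldots,f_k\in A$ with $g\geq0$ on $F$. Then the functions $p:=\tilde p(g,f_1,\ldots,f_k)$ and $t_i:=\tilde t_i(g,f_1,\ldots,f_k)$ belong to $A$, are nonnegative on $X$, and satisfy
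\[
\sigma(p)\,g\ =\ \sigma(t_0)+\textstyle\sum_{i=1}^k\sigma(t_i)f_i,\qquad \{p=0\}=\{g=0\}.
\]
\end{theorem}

\subsection{The universal terms}
As terms, $s^2$ and $s/t$ stand for $s\cdot s$ and $s\cdot t^{-1}$.

\begin{definition}\label{def:terms}
Let $\tilde y_0:=z_0$ and $\tilde y_i:=-z_i$ for $1\leq i\leq k$. Both constructions start from
\begin{gather*}
\tilde P:=\textstyle\sum_{j=0}^k\tilde y_j\,\xi(\tilde y_j),\qquad
\tilde S:=\textstyle\sum_{j=0}^k\tilde y_j,\\
\tilde a_j:=\tilde P+(1+\tilde S^2)\,\xi(\tilde y_j)\quad(0\leq j\leq k),\qquad
\tilde u:=(1+\tilde S^2+\tilde S)\,\tilde P .
\end{gather*}
The \emph{strict terms} are
\[
\tilde t_0:=\rho(\tilde u/\tilde a_0),\qquad \tilde t_i:=\rho(\tilde a_i/\tilde a_0)\quad(1\leq i\leq k).
\]
With $\tilde m:=z_0^2\,\xi(\tilde u)\prod_{j=0}^k\xi(\tilde a_j)$, the \emph{weak terms} are
\[
\tilde p:=\tilde m\,\rho(\tilde a_0),\qquad \tilde t_0:=\tilde m\,\rho(\tilde u),\qquad \tilde t_i:=\tilde m\,\rho(\tilde a_i)\quad(1\leq i\leq k).
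\]
\end{definition}

\subsection{The idea of the proofs}
The strict hypothesis says exactly that, at each point, one of $y_0=g$, $y_1=-f_1$, \ldots, $y_k=-f_k$ is positive. We want positive weights for which the weighted sum of the $y_j$ is positive. The weights $\xi(y_j)$ give the positive sum $P$, but some of them may be zero. Raising all of them by $\varepsilon$ changes the sum by $\varepsilon S$, which is harmless for $\varepsilon=P/(1+S^2)$. Clearing this denominator produces the weights $a_j$ and the sum $u$. Under the weak hypothesis the same weights work outside $\{g=0\}$, and the factor $m$ keeps their roots in $A$.

\section{Examples}\label{sec:examples}

By Remark~\ref{rem:original}, all the instances in \cite[Section~5]{KGMM} are covered. Since the remaining axioms only ask for closure under ring operations and composition, further instances are easy to recognise.

\begin{proposition}\label{prop:examples}
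Let $\bR\models T_{\wP}$. Suppose either that $r=0$, $R$ has the order topology and $X$ is a topological space, or that $1\leq r\leq\infty$, $R=\R$ and $X\subseteq\R^n$ is open. Let $A=C^r(X,R)$, and let $\xi$ be $C^r$ on $R$.
\begin{enumerate}
\item If $\rho$ is $C^r$ on $(0,+\infty)$, then $A$ satisfies the closure axioms of Theorem~\ref{thm:strict}.
\item If the product $\rho\xi$ is $C^r$ on $R$, then $A$ satisfies the closure axioms of Theorem~\ref{thm:weak}.
\end{enumerate}
\end{proposition}

For $r=0$ this removes, among others, the condition $\xi(t)/t\to0$ as $t\downarrow0$ from \cite[Proposition~5.2(2)]{KGMM}. For $r\geq1$ it gives, over the reals, a criterion of the kind asked for in \cite[Section~10]{KGMM}.

\begin{example}\label{ex:relu}
Take $R=\R$, $\sigma(a)=a^{2d}$ and $\rho(a)=|a|^{1/(2d)}$ for an integer $d\geq1$. Let $\xi=\ReLU^{r+1}$ if $r<\infty$; if $r=\infty$, let $\xi(a)=e^{-1/a}$ for $a>0$ and $\xi(a)=0$ otherwise. Both parts of Proposition~\ref{prop:examples} apply. For $r=0$ and $X=\R$ the algebra does not satisfy (AwP), so Theorem~\ref{thm:weak} is strictly more general than \cite[Theorem~4.2]{KGMM}.
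\end{example}

\section{The length of the universal terms}\label{sec:length}

The length $\lh(t)$ of a term is the number of occurrences of variables, constants and function symbols in it. For $k\geq1$, the right-hand side of the strict certificate of \cite{KGMM} has length $72k^3+232k^2+224k+51$, and the two sides of the weak one have lengths $532k+467$ and $707k^2+1370k+649$ \cite[Proposition~7.1]{KGMM}.

The weak terms of Definition~\ref{def:terms} are chosen for the brevity of the proof, and their certificate has cubic length. Under (A3w), quadratic length is recovered by first merging the constraints as in \cite[Definition~4.6]{KGMM}.

\begin{proposition}\label{prop:length}
Let $k\geq1$.
\begin{enumerate}
\item With the strict terms of Definition~\ref{def:terms}, the right-hand side in Theorem~\ref{thm:strict} has length $26k^2+63k+29$.
\item If \textup{(A3w$^-$)} is strengthened to \textup{(A3w)}, the terms in Theorem~\ref{thm:weak} can be chosen so that the two sides of the certificate have lengths $126k+85$ and $133k^2+222k+83$.
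\end{enumerate}
\end{proposition}

\begin{proof}
For (2), put $h:=\sum_{i=1}^k\sigma(\xi(-f_i))f_i$, which lies in $A$ by (A0), (A2) and (A3w). We have $\sigma(0)=0$ by Lemma~\ref{lem:scalar}. For $a>0$ we have $\sigma(a)\sigma(\rho(1)/a)=\sigma(\rho(1))=1$, so $\sigma(a)>0$. Thus the $i$-th summand of $h$ is zero where $f_i\geq0$ and negative elsewhere, and $\{h\geq0\}=F$. Theorem~\ref{thm:weak}, for the single constraint $h$, gives witnesses $p,t_0,t'$ with $\sigma(p)g=\sigma(t_0)+\sigma(t')h$. The functions $t_i:=t'\xi(-f_i)\in A$ are nonnegative, and $\sum_{i=1}^k\sigma(t_i)f_i=\sigma(t')h$ by \T{\sigma2}. So $p,t_0,\ldots,t_k$ are witnesses for $g,f_1,\ldots,f_k$, again given by fixed terms.

The term for $h$ has length $7k-1$, and direct counting gives the following lengths.
\begin{center}\small
\begin{tabular}{@{}lccccc@{}}
\toprule
 & $\tilde P$ & $\tilde S$ & $\tilde a_0$ & $\tilde a_i$, $i\geq1$ & $\tilde u$\\
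\midrule
constraints $f_1,\ldots,f_k$ & $7k+4$ & $3k+1$ & $13k+13$ & $13k+14$ & $16k+12$\\
single constraint $h$ & $14k+7$ & $7k+2$ & $28k+18$ & $35k+17$ & $35k+18$\\
\bottomrule
\end{tabular}
\end{center}
In case (1), the first row gives $\lh(\tilde t_0)=29k+28$ and $\lh(\tilde t_i)=26k+30$. In case (2), the second row gives $\lh(\tilde m)=98k+62$, whence $\lh(\tilde p)=126k+82$, $\lh(\tilde t_0)=133k+82$ and $\lh(\tilde t_i)=133k+85$. Finally, $\sigma(\tilde p)z_0$ has length $3+\lh(\tilde p)$, and in both cases the right-hand side has length $4k+1+\lh(\tilde t_0)+k\,\lh(\tilde t_1)$.
\end{proof}

\section{Proofs of the Positivstellens\"atze}\label{sec:proofs}

Fix $k\geq0$, a model $\bR$ of $T_{\wP}$, a set $A\subseteq R^X$ satisfying (A0) and (A2), and $g,f_1,\ldots,f_k\in A$. A symbol of Definition~\ref{def:terms} without its tilde denotes the value of that term at $(g,f_1,\ldots,f_k)$.

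\subsection{A consequence of the scalar axioms}

\begin{lemma}[cf.\ {\cite[Lemma~8.1]{KGMM}}]\label{lem:scalar}
For $a,c\geq0$ in $R$ we have $\sigma(c\rho(a))=\sigma(c)\,a$. Moreover, $\sigma(0)=0$, and $\rho(a)>0$ for $a>0$.
\end{lemma}

\begin{proof}
The formula follows from \T{\rho}, \T{\sigma2} and \T{\sigma\rho}. Taking $a=c=0$ in it gives $\sigma(0)=0$. If $a>0$, then $\sigma(\rho(a))=a\neq\sigma(0)$, so the nonnegative element $\rho(a)$ is not zero.
\end{proof}

\subsection{The identity}

\begin{lemma}\label{lem:identity}
The functions $u,a_0,\ldots,a_k$ belong to $A$, are nonnegative on $X$, and are positive outside $Z:=F\cap\{g\leq0\}$. They satisfy
\begin{equation}\label{eq:key}
a_0\,g\ =\ u+\textstyle\sum_{i=1}^k a_if_i .
\end{equation}
\end{lemma}

\begin{proof}
They belong to $A$ by (A0) and (A2). By \T{\xi}, the summand $y_j\xi(y_j)$ of $P$ is positive where $y_j>0$ and zero elsewhere. Hence $P\geq0$, and $P$ vanishes exactly where all $y_j\leq0$, that is, on $Z$. The claims about signs follow, since $a_j\geq P$ and $u=\bigl((S+\frac12)^2+\frac34\bigr)P\geq\frac34P$. Finally,
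\[
a_0g-\sum_{i=1}^ka_if_i\ =\ \sum_{j=0}^k\bigl(P+(1+S^2)\xi(y_j)\bigr)y_j\ =\ PS+(1+S^2)P\ =\ u.\qedhere
\]
\end{proof}

\subsection{Proof of the strict Positivstellensatz}

\begin{proof}[Proof of Theorem~\ref{thm:strict}]
Here $Z=\varnothing$, so $u,a_0,\ldots,a_k$ are positive on $X$ by Lemma~\ref{lem:identity}. The quotients $u/a_0$ and $a_i/a_0$ are therefore positive, and they lie in $A$ by (A0) and (A1). So $t_0=\rho(u/a_0)$ and $t_i=\rho(a_i/a_0)$ lie in $A$ by (A3s$^-$), and are positive by Lemma~\ref{lem:scalar}. By \T{\sigma\rho}, dividing \eqref{eq:key} by $a_0$ gives $g=\sigma(t_0)+\sum_{i=1}^k\sigma(t_i)f_i$.
\end{proof}

\subsection{Proof of the weak Positivstellensatz}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
Here $Z\subseteq\{g=0\}$, so by Lemma~\ref{lem:identity} the functions $u,a_0,\ldots,a_k$ are nonnegative on $X$ and positive on $\{g\neq0\}$. Consequently $m=g^2\xi(u)\prod_{j=0}^k\xi(a_j)$ is positive on $\{g\neq0\}$ and zero on $\{g=0\}$.

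Each of $p,t_0,\ldots,t_k$ has the form $m\rho(b)$ with $b\in\{u,a_0,\ldots,a_k\}$. This function is the product of $\rho(b)\xi(b)$ and the other factors of $m$, so it lies in $A$ by (A3w$^-$), (A2) and (A0). By Lemma~\ref{lem:scalar}, it is positive on $\{g\neq0\}$ and zero on $\{g=0\}$, and $\sigma(m\rho(b))=\sigma(m)\,b$. Thus the witnesses are nonnegative, $\{p=0\}=\{g=0\}$, and multiplying \eqref{eq:key} by $\sigma(m)$ gives $\sigma(p)g=\sigma(t_0)+\sum_{i=1}^k\sigma(t_i)f_i$.
\end{proof}

\section{Verification of the examples}\label{sec:verification}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
The $C^r$-functions form a ring. Each of (A1), (A2), (A3s$^-$) and (A3w$^-$) concerns the composite of some $f\in A$ with a function of one variable that is $C^r$ on an open set containing $f(X)$. Such a composite is $C^r$.
\end{proof}

\begin{proof}[Verification of Example~\ref{ex:relu}]
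The scalar axioms are clear, and $\rho$ is smooth on $(0,+\infty)$. For $r<\infty$, the functions $\xi$ and $\rho\xi$ are powers $\ReLU^\alpha$ with $\alpha>r$, hence $C^r$. For $r=\infty$, both vanish on $(-\infty,0]$ and have the form $a^\alpha e^{-1/a}$ for $a>0$, hence are smooth. Axiom (A4w) of \cite{KGMM} demands $\xi(-f)f^{-1}\in A$ for every $f\in A$. For $\xi=\ReLU$ and $f(x)=x$, this function equals $-1$ for $x<0$ and $0$ for $x\geq0$, so it is not continuous.
\end{proof}

\section{Concluding remarks}

The two Positivstellens\"atze share the identity \eqref{eq:key}, which needs only a ring of functions closed under $\xi$. The other closure axioms serve to normalise its coefficients and write them as values of $\sigma$. Closure under $\xi$ still excludes the real polynomial functions in one or more variables, as observed in \cite[Example~3.2]{KGMM}. Proposition~\ref{prop:length} bears on the question in \cite[Section~10]{KGMM} whether much shorter universal certificates exist: in the strict case they do. We have not determined whether subquadratic length is possible.

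\end{document}
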